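# One Large Gradient Step Learns Pooling; Bayesian Convolutional Networks of Any Width Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Novak et al. (2019) showed that a Bayesian convolutional neural network (CNN) without pooling gains nothing from weight sharing when it has infinitely many channels. They also found that finite ReLU CNNs trained with a large learning rate beat this limit by a wide margin, and left open whether finite width or the optimizer is responsible. We construct tasks on which no choice of width closes the gap. In the simplest, an image with $d$ pixels contains five $\pm1$ dots and the label is their majority sign. Every Bayesian CNN with a dense i.i.d. Gaussian readout and receptive field $R$ needs $\Omega(d/R)$ examples to beat a constant predictor by a fixed margin. This holds for all channel counts, nonlinearities, priors on the hidden layers and noise levels.

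In contrast, gradient descent on all parameters of a one-hidden-layer ReLU CNN, started from the usual Gaussian prior, learns these tasks with a number of examples, channels and steps independent of $d$. Its first step turns the dense readout into global average pooling. We also prove that no sample size independent of $d$ suffices if either weight sharing or the large step is removed.

## 1 Introduction

Wide Bayesian neural networks are Gaussian processes (GPs) (Lee et al., 2018; Matthews et al., 2018). Novak et al. (2019) and Garriga-Alonso et al. (2019) derived the GP of a convolutional network, called the CNN-GP. Novak et al. noticed that, without pooling, it coincides with the GP of a locally connected network (LCN), which has the same connectivity but no weight sharing.

Their experiments show where this description stops being accurate. On CIFAR10, among models without pooling that fit the training set, the CNN-GP has 32.86% test error and a CNN trained with a small learning rate has 33.31%. A ReLU CNN trained with a large learning rate reaches 24.76%. They saw no comparable gain for LCNs or fully connected networks (FCNs). In their §5.3 they conjecture that equivariance contributes to the gain, and ask how much of it comes from optimization and how much from finite width.

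If finite width were the explanation, one could hope to recover the gain by refining their theorem with finite-channel corrections. We show that this can fail even when the finite-channel posterior is computed exactly (Table 1).

| Model (no pooling) | Inference | Examples needed | Theorem |
|---|---|---|---|
| CNN, any width up to $\infty$ | posterior mean or mode | $\Omega(d/R)$ | 2.1 |
| CNN, any finite width | posterior sample | $\Omega(d/R)$ | 2.2 |
| LCN or FCN | gradient descent, any step sizes | $\Omega(d)$ | 4.1 |
| ReLU CNN, fixed width | gradient descent, sufficient decrease at every step | unbounded as $d\to\infty$ | 4.2 |
| ReLU CNN, fixed width | gradient descent, large first step | $O(1)$ | 3.1 |

**Table 1: Sample complexity of the majority task of §2.1 as a function of the number of pixels $d$.**

Our contributions are:

1. We prove a lower bound for the posterior mean that holds simultaneously for all convolutional feature maps with a given receptive field, including maps chosen after seeing the data (§2.2). Its order is optimal for this class. A companion bound covers posterior samples (§2.3).
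2. We show that gradient descent learns a general family of tasks with a sample size independent of $d$, although its readout has $d$ unshared weights per channel (§3).
3. We show that this success needs both weight sharing and a large step (§4). On these tasks, this proves the conjecture of Novak et al. and attributes the gain to the optimizer.

Our tasks are stylized and have a blank background, and we do not claim that the mechanism of §3 explains the CIFAR10 results. The upper bound concerns one hidden layer, and its constants are not optimized. The Bayesian lower bounds say nothing when the receptive field is comparable to the image.

### 1.1 Related work

Weight sharing is known to affect finite-width Bayesian networks (Aitchison, 2020; Naveh et al., 2020; Aiudi et al., 2023). For fixed convolutional kernels, pooling saves a factor of the number of positions in sample complexity (Misiakiewicz & Mei, 2022; Xiao, 2022). Theorem 2.1 shows that on our tasks Bayesian feature learning cannot recover this factor.

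Li et al. (2021), Wang & Wu (2023), Lahoti et al. (2024) and Mori & Weber (2026) separate CNNs from other architectures. Their CNNs aggregate over positions by design, through pooling, summation or repeated striding. Here the architecture is fixed, the aggregation has to be learned, and the main separation is between inference methods. Our tasks are relatives of the planted-patch task of Lahoti et al. and of the experiments of Biscione & Bowers (2021). Theorem 4.1 is a simple instance of the invariance argument of Ng (2004) and Li et al. (2021).

Whether gradient descent generalizes better than posterior sampling has been studied empirically (Mingard et al., 2021; Chiang et al., 2023; Peleg & Hein, 2024). The closest theorem is due to Alexander et al. (2025). They show that in matrix factorization, sampling from the prior until the data are fitted deteriorates as the width grows, while gradient descent succeeds. Our separation holds against the best width and the best prior on the hidden layers, and also covers the posterior mean and mode.

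The analysis of a large first step follows Daniely & Malach (2020), Ba et al. (2022) and Damian et al. (2022). There the step learns hidden features and the readout is fitted afterwards; here the roles are reversed. Lewkowycz et al. (2020) study loss spikes at large learning rates, and Ahn et al. (2023) show that large steps can drive ReLU biases negative, as our second step does. The last phase of our proof adapts the activation-pattern argument of Du et al. (2019).

## 2 Bayesian CNNs without pooling need linearly many examples at every width

### 2.1 Preliminaries

**Tasks.** Images are one-dimensional and circular, with pixels $x_\alpha\in\mathbb R^{n^0}$ for $\alpha\in\mathbb Z_d$. An *object* is a string of $m$ pixels, each of unit norm. A *task* consists of a finite set $\mathcal O$ of objects, a distribution $\pi$ on $\mathcal O^M$, and values $v:\mathcal O\to\mathbb R$. None of these depends on $d$.

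To draw an example, sample $(u_1,\dots,u_M)\sim\pi$, translate the objects to independent uniform positions, and add them up to form $x$. The label is $y=v(u_1)+\dots+v(u_M)$. The training set has $N$ independent examples $(x_i,y_i)$. The test error is $\mathcal E(f)=\mathbb E(f(x)-y)^2$, so the best constant predictor has error $\operatorname{Var}y$.

A task is a *counting task* if every object of $\mathcal O$ occurs at least twice in every image. It is *balanced* if $y=\pm1$ with equal probability.

**The majority task.** Take $n^0=m=1$, $\mathcal O=\{\pm1\}$, $v(u)=u$ and $M=5$. Draw a uniform sign, and use three objects of that sign and two of the other. This is a balanced counting task, and $y=\sum_\alpha x_\alpha$.

**Networks.** We use the vectorization readout of Novak et al. (2019, §3.1):

$$f(x)=\bar b+\sum_{\alpha\in\mathbb Z_d}\langle a_\alpha,\psi_\alpha(x)\rangle,\qquad \psi_\alpha(x)=\Psi(x_{\alpha-k},\dots,x_{\alpha+k}).\tag{1}$$

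Here $\Psi$ is any map from patches to a Hilbert space. A CNN with $L$ hidden layers, stride one, circular padding and filters of size $2k_0+1$ has this form with $k=Lk_0$. The *window* of a placed object is the set of

$$R=m+2k$$

positions whose patch meets it.

**Priors.** The entries of $a$ are i.i.d. $\mathcal N(0,\tau^2)$ and $\bar b\sim\mathcal N(0,\sigma_b^2)$, independently of each other and of the hidden layers. The prior on the hidden layers is arbitrary, and so are the scales $\tau>0$ and $\sigma_b\ge0$.

### 2.2 The posterior mean is nearly constant at unseen positions

A *ridge readout* for $\Psi$ is the network (1) whose readout minimizes

$$\sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|a\|^2+\lambda'\bar b^2,\qquad\lambda>0,\quad\lambda'\in[0,\infty].\tag{2}$$

Under Gaussian noise of variance $\sigma_\varepsilon^2$, the posterior mean given the hidden layers is the ridge readout with $\lambda=\sigma_\varepsilon^2/\tau^2$ and $\lambda'=\sigma_\varepsilon^2/\sigma_b^2$. The full posterior mean is therefore an average of ridge readouts. The weights in this average are intractable, so we bound all ridge readouts at once.

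**Theorem 2.1.** *For every counting task there is a constant $C$ with the following property. For all $N,d,k$ there is a function $\Delta\ge0$ of the training set with $\mathbb E\Delta\le C\sqrt{NR/d}$ such that*

$$\mathcal E(f)\ge\operatorname{Var}y-\Delta$$

*simultaneously for all ridge readouts, over all $\Psi,\lambda,\lambda'$, and for all averages of them.*

This covers the posterior mean at every finite width, with hyperparameters that are fixed, tuned on the data, or integrated out. It covers the posterior mode. It also covers the CNN-GP: that kernel is a constant plus the sum over $\alpha$ of one positive semi-definite kernel applied to the patches at $\alpha$, and we may take $\Psi$ to be its feature map.

The idea of the proof (§A.2) is as follows. Suppose the most visible object changes the features by an amount $s$. Then the training set can be fitted with $\|a\|=O(\sqrt N/s)$. A ridge readout uses one common vector at all positions outside the training windows, and the norm bound forces that vector to be $O(\sqrt{N/d}/s)$. Its response to a test object is thus $O(\sqrt{NR/d})$, whatever $s$ is.

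**Remark 2.1 (the order is optimal).** In the majority task let $\Psi$ sum the $R$ pixels of its patch. The labels are realized by a readout with $\|a\|^2=d/R^2$, and $\|\psi(x)\|^2\le25R$. In a noiseless linear model, ridge regression with $\lambda=\sup\|\psi\|^2$ has expected error at most $4\|a\|^2\sup\|\psi\|^2/N$ (Mourtada & Rosasco, 2022, Theorem 1). Here this is $100\,d/(RN)$.

**Remark 2.2 (some assumption on the task is needed).** Let $M=m=1$, $k=0$, $\mathcal O=\{\pm1\}$ and $v(u)=u$. Put $\Psi(0)=\Psi(1)=1/d$ and $\Psi(-1)=1/d-2$. Once both objects have been seen, the minimum-norm interpolant with $\bar b=0$ is $a\equiv1$, which has zero test error.

### 2.3 Posterior samples misclassify a quarter of the test images

For posterior samples no counting assumption is needed. Consider a likelihood $\prod_i\ell(y_if(x_i))$, where $\ell:\mathbb R\to[0,1]$ satisfies

$$\ell(tz)\le t^\kappa\ell(z)\qquad\text{for all }t\ge1,\ z\in\mathbb R.\tag{3}$$

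The choice $\ell(z)=\mathbf 1\{z>0\}$ has $\kappa=0$. It amounts to sampling from the prior until the training set is classified correctly. For smooth positive $\ell$ one can take $\kappa=\sup_z z\ell'(z)/\ell(z)$. This is at most $1$ for the logistic likelihood and equals $1/(4\sigma_\varepsilon^2)$ for the Gaussian one.

**Theorem 2.2.** *For every balanced task there is a constant $C$ with the following property. Take any finite network (1), any prior as in §2.1, any likelihood satisfying (3), and any training set for which the posterior is defined. A posterior sample $f$ and an independent test example satisfy*

$$P\big(yf(x)\le0\big)\ge\frac14-C\sqrt{\frac{(1+\kappa)NR}{d}}.$$

The proof is in §A.3.

## 3 Gradient descent turns the dense readout into pooling

Consider the CNN with one hidden layer of $n$ channels,

$$f(x)=\bar b+\sum_{j=1}^n\sum_{\alpha\in\mathbb Z_d}a_{j\alpha}\,\phi(z_{j\alpha}(x)),\qquad z_{j\alpha}(x)=\sum_{\beta=-k}^k\langle\omega_{j\beta},x_{\alpha+\beta}\rangle+b_j,\tag{4}$$

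where $\phi=\operatorname{ReLU}$ and $\phi'(0)=0$. We initialize from the prior of Novak et al. All parameters are independent centered Gaussians. Filter entries have variance $\sigma_\omega^2/((2k+1)n^0)$, readout entries have variance $\sigma_\omega^2/(nd)$, and biases have variance $\sigma_b^2$.

At step $t=0,1,\dots$, gradient descent subtracts $\eta_t\nabla\mathcal L$ from the full parameter vector, where

$$\mathcal L=\frac1{2N}\sum_i(f(x_i)-y_i)^2.$$

Let $f_t$ be the network after $t$ steps. Put $\eta=n^{-3/4}$ and consider either of two schedules:

1. **One short step.** Take $\eta_t=\eta$ for $t\ne1$, and $\eta_1=h\sqrt n/d^2$.
2. **Constant rate with clipping.** Take $\eta_t=\eta\min\{1,B/\|\nabla\mathcal L\|_\infty\}$, where $B=5\sigma_bn^{3/4}\sqrt{2\log n}$.

No hyperparameter of the second schedule depends on $d$.

**Theorem 3.1.** *Fix any task, any $k$ with $2k+1\ge m$, and any $\sigma_\omega,\sigma_b,\varepsilon,\delta>0$. There are constants $h,K,n_*$ and functions $N_*(n)$, $d_*(n,N)$ with the following property. If $n\ge n_*$, $N\ge N_*(n)$ and $d\ge d_*(n,N)$, then after $T=2+\lceil Kn^{5/4}\rceil$ steps of either schedule,*

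$$P\big(\mathcal E(f_T)\le\varepsilon\big)\ge1-\delta.$$

On a balanced task, $\mathcal E(f_T)\le\varepsilon$ also bounds the classification error by $\varepsilon$. The proof (§A.4) follows three phases.

**The first step creates pooling.** On the blank background, channel $j$ outputs $\phi(b_j)$ at every position. Its readout gradient is therefore almost the same at every position. The rate $\eta$ is far above the initial stability threshold, which is $O(1/(nd))$, and one step overwrites the random readout by a vector that is nearly constant in $\alpha$. The loss rises to order $d^2$.

**The second step switches off the background.** The gradient is now dominated by the hidden biases, and one short step makes all of them negative. The readout barely moves. Since the ReLU vanishes on negative inputs, the background no longer contributes to the output or to the gradient.

**The remaining steps train a pooled network.** From here on, $d$ drops out of the dynamics. The filters fit the object values through the uniform readout. Each individual readout weight sees at most one training image and moves by $O(1/N)$ per step, so training ends before the readout can memorize positions.

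**Remark 3.1.** The proof also applies to stochastic gradient descent with a fresh batch of size $N$ at each step. One requires the sampling event of §A.4 for each of the $T$ batches. The total sample size $NT$ is still independent of $d$.

## 4 Discussion

### 4.1 Without weight sharing, large steps do not help

**Theorem 4.1.** *Fix a task. Consider an LCN or FCN of any depth and width, with independent centered Gaussian initial parameters whose first-layer variances do not depend on the input channel. Train it by gradient descent, with step sizes that may depend on the losses and gradients seen so far. At any fixed step,*

$$\mathbb E\,\mathcal E(f)\ge(1-CN/d)\operatorname{Var}y,$$

*where $C$ depends only on the task.*

The proof is in §A.5. The CNN and the LCN of Novak et al. thus have the same GP, while their sample complexities under gradient descent are $O(1)$ and $\Omega(d)$.

### 4.2 Without a large step, no fixed sample size suffices

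Fix $\chi>0$. A run has *sufficient decrease* if every step satisfies

$$\mathcal L_{t+1}\le\mathcal L_t-\chi\eta_t\|\nabla\mathcal L_t\|^2.\tag{5}$$

For a loss with $\beta$-Lipschitz gradient, (5) holds whenever $\eta_t\le2(1-\chi)/\beta$. It is the usual guarantee for a learning rate below the stability threshold.

**Theorem 4.2.** *Fix a counting task, the network (4) with any $n,k$ and $\sigma_\omega,\sigma_b>0$, a sample size $N$, and $\chi,\varepsilon>0$. As $d\to\infty$, with probability at least $1-2^{-n}-o(1)$, every run with sufficient decrease satisfies*

$$\inf_{t\ge0}\mathcal E(f_t)\ge\operatorname{Var}y-\varepsilon.$$

There is no limit on the training time. The proof (§A.6) bounds the length of the whole trajectory independently of $d$, whereas a uniform readout with entries of constant size has norm of order $\sqrt d$.

### 4.3 The advantage is stored in the readout

Theorem 2.1 applies to the hidden layer found in Theorem 3.1. On a counting task with $d$ large, refitting the last layer of the trained network by (2) therefore returns its error to at least $\operatorname{Var}y-o(1)$.

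The same holds at every stationary point of the loss with weight decay, since the readout at such a point solves (2). The successful network generalizes because its readout retains a direction that the training loss no longer constrains.

## 5 Conclusion

Replacing the CNN-GP by the exact finite-channel posterior does not in general recover the performance of a trained CNN. On counting tasks, every Bayesian CNN of the form (1) needs order $d/R$ examples, while gradient descent from the standard prior needs a number independent of $d$. It remains open whether the same separation holds with textured backgrounds, and whether it can account for the difference between ReLU and erf networks reported by Novak et al.

# Appendix

## A Proofs

### A.1 Setup

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on the task.

Two independently placed windows intersect with probability at most $2R/d$. Put

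$$\gamma=2M^2NR/d.$$

Let $U$ be the set of positions outside all training windows. If $\gamma\le1$, then $|U|\ge d/2$. A test image is *fresh* if its windows are pairwise disjoint and contained in $U$. For any training set, a test image fails to be fresh with probability at most $2\gamma$. Freshness depends only on the positions, so it is independent of the label.

Write $V(x)=\psi(x)-\psi(0)$, so that $f(x)-f(0)=\langle a,V(x)\rangle$. The vector $V(x)$ is supported on the windows of $x$. Let $D(u)$ be its value on an image containing only the object $u$, and let $s=\max_u\|D(u)\|$. If the windows of $x$ are disjoint, then $V(x)$ is a sum of translates of $D(u_1),\dots,D(u_M)$ with disjoint supports. In that case $\|V(x)\|\le\sqrt M\,s$.

**Lemma A.1.**

1. *If $|f(x)-f(0)|\le\Delta_0$ for all fresh $x$, then $\mathcal E(f)\ge\operatorname{Var}y-C(\Delta_0+\gamma)$.*
2. *If $\gamma\le1$ and the blocks $a_\alpha$, $\alpha\in U$, are all equal, then every fresh $x$ satisfies $|\langle a,V(x)\rangle|\le\sqrt{2MR/d}\,\|a\|\,\|V(x)\|$.*

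*Proof.* Conditionally on freshness, the $L^2$ norm of $f(x)-y$ is at least $\sqrt{\operatorname{Var}y}-\Delta_0$. This gives the first claim. For the second, each block in $U$ has norm at most $\|a\|/\sqrt{|U|}$, and $V(x)$ is supported on $MR$ of these blocks. ∎

### A.2 Proof of Theorem 2.1

We may assume $\gamma\le1/(8eM)$, since otherwise $\Delta=\operatorname{Var}y$ works. Say that two objects *meet* if their windows intersect. Join two training images by an edge if an object of one meets an object of the other. Let $\mathcal C_i$ be the connected component of image $i$.

**Lemma A.2.** *We have $\mathbb E(4M)^{|\mathcal C_i|}\le8M$. Moreover, with probability at least $1-2\gamma$, both of the following hold:*

1. *The windows within each training image are disjoint.*
2. *For every $u\in\mathcal O$, the images can be ordered so that each contains a copy of $u$ meeting no object of an earlier image.*

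*Proof.* A given tree on $l$ images is present with probability at most $(\gamma/N)^{l-1}$, as one sees by revealing the images outward from a root. By Cayley's formula,

$$P(|\mathcal C_i|\ge l)\le\binom{N-1}{l-1}l^{l-2}(\gamma/N)^{l-1}\le(e\gamma)^{l-1}.$$

Since $4Me\gamma\le1/2$, summing over $l$ gives the moment bound. Property 1 fails with probability at most $\gamma$.

For property 2, build the order from last to first. Repeatedly remove an image with a copy of $u$ that meets no object of another remaining image. If this process gets stuck, every copy of $u$ in a remaining image meets an object of another remaining image.

In that case, walk along these meetings. Always leave an image through a copy of $u$ other than the object through which it was entered. This is possible because each image has two copies. Stop when an image repeats, and discard the initial segment.

We obtain $l\ge2$ distinct images and objects $o_j,o_j'$ in the $j$th image, such that $o_j$ meets $o'_{j+1}$ cyclically and $o_j\ne o'_j$ for $j\ge2$. These $l$ pairs are distinct, and only $o_1=o_1'$ can belong to two of them. They therefore form a forest on the placed objects, and all $l$ meetings occur with probability at most $(2R/d)^l$.

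There are at most $(NM^2)^l$ such configurations, counted without reference to $u$. Hence property 2 fails with probability at most $\sum_{l\ge2}\gamma^l\le\gamma$. ∎

*Proof of the theorem.* Work on the event of Lemma A.2 and fix $\Psi$. If $s=0$, then $f(x)=f(0)$ on fresh images. Otherwise choose $u$ with $\|D(u)\|=s$, and number the images in the order given by the lemma.

Let $\mathbf e_i$ be the translate of $D(u)/s$ to the chosen copy of $u$ in image $i$. These unit vectors have disjoint supports. The numbers $\langle\mathbf e_j,V(x_i)\rangle/s$ equal $1$ for $j=i$ and $0$ for $j>i$. For $j<i$ they are at most $\sqrt M$ in absolute value, and vanish unless $j\in\mathcal C_i$.

Forward substitution therefore gives $a'=\sum_jt_j\mathbf e_j/s$ with $\langle a',V(x_i)\rangle=y_i$ for all $i$. Let $Y=\max|y|$. By induction, the coefficient of the $l$th image of a component is at most $Y(1+\sqrt M)^{l-1}$ in absolute value. Thus

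$$\|a'\|\le Z/s,\qquad Z^2=Y^2\sum_i(4M)^{|\mathcal C_i|},\qquad\mathbb EZ\le Y\sqrt{8MN}.$$

The variable $Z$ does not depend on $\Psi$.

To cancel the background, set

$$a''_\alpha=a'_\alpha-\frac{\mathbf 1\{\alpha\in U\}}{|U|}\sum_\beta a'_\beta.$$

The blocks of $a''$ sum to zero, so $\langle a'',\psi(0)\rangle=0$. Each $V(x_i)$ vanishes on $U$, so $a''$ with $\bar b=0$ fits the training set exactly. Since $a'$ is supported outside $U$, Cauchy–Schwarz gives

$$\|a''\|^2\le(1+|U^c|/|U|)\|a'\|^2\le2Z^2/s^2.$$

Comparing objectives in (2), every ridge readout satisfies $\|a\|\le\|a''\|$. The training outputs depend on $(a_\alpha)_{\alpha\in U}$ only through its sum, so these blocks are equal at the minimizer. Lemma A.1(2) now gives, for every fresh $x$,

$$|f(x)-f(0)|\le\sqrt{2MR/d}\cdot\frac{\sqrt2\,Z}{s}\cdot\sqrt M\,s=2MZ\sqrt{R/d}.$$

This bound is uniform in $\Psi,\lambda,\lambda'$ and is preserved by averaging. By Lemma A.1(1), we can take $\Delta=C(Z\sqrt{R/d}+\gamma)$ on the event of Lemma A.2, and $\Delta=\operatorname{Var}y$ off it. ∎

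### A.3 Proof of Theorem 2.2

We may assume $\gamma\le1/2$. Condition on the hidden layers. Write $f(x)=\langle\xi,\Phi(x)\rangle$, where $\Phi(x)=(\sigma_b,\tau\psi(x))$ and $\xi$ is standard Gaussian under the prior. Let $S$ be the span of $\Phi(0),\Phi(x_1),\dots,\Phi(x_N)$.

The likelihood is a function $J$ of the projection $\xi_S$. Under the posterior, the component of $\xi$ orthogonal to $S$ is therefore still standard Gaussian and independent of $\xi_S$. By (3), $J(\sqrt2w)\le2^{\kappa N/2}J(w)$. Rescaling the integration variable by $\sqrt2$ in the numerator gives

$$\mathbb E\,e^{\|\xi_S\|^2/4}=\frac{\int_Se^{-\|w\|^2/4}J(w)\,dw}{\int_Se^{-\|w\|^2/2}J(w)\,dw}\le2^{(N+1+\kappa N)/2}.$$

By Jensen's inequality, $\mathbb E\|\xi_S\|^2\le4(1+\kappa)N$.

Let $x$ be fresh, let $\Gamma=\Phi(x)-\Phi(0)$, and put $\varrho=2MR/d\le1/2$. Every vector in $S$ has equal blocks on $U$. By Lemma A.1(2), the projection of $\Gamma$ onto $S$ has norm at most $\sqrt\varrho\,\|\Gamma\|$.

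Given $\xi_S$, the value $f(0)$ is fixed and $f(x)-f(0)$ is Gaussian. Its mean is at most $\sqrt\varrho\,\|\xi_S\|\|\Gamma\|$ in absolute value, and its variance is at least $\|\Gamma\|^2/2$. Hence

$$P\big(y(f(x)-f(0))\le0\mid\xi_S,x,y\big)\ge\tfrac12-\sqrt\varrho\,\|\xi_S\|.$$

This also holds when $\Gamma=0$.

Given $\xi_S$ and freshness, the label satisfies $yf(0)\le0$ with probability at least $1/2$. The two events together imply $yf(x)\le0$. Therefore

$$P(yf(x)\le0)\ge(1-2\gamma)\Big(\tfrac14-\sqrt{\varrho(1+\kappa)N}\Big).$$

The bound does not depend on the hidden layers, so we may average it over their posterior. ∎

### A.4 Proof of Theorem 3.1

We treat the first schedule and return to clipping at the end. In this section, constants may also depend on $k,\sigma_\omega,\sigma_b,\delta$, but not on $K,n,N,d$.

**Notation.** Write $\theta_j=(\omega_j,b_j)$ and $A_j=\sum_\alpha a_{j\alpha}$. A superscript $t$ denotes the value after $t$ steps. Parameters without a superscript are initial values, except in the general formulas (7)–(9). The joint law of the initial $(\theta,A,\bar b)$ does not depend on $d$, and $A_j\sim\mathcal N(0,\sigma_\omega^2/n)$.

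The first two steps will be described by

$$g=\mathbb Ey-\bar b-\sum_jA_j\phi(b_j),\qquad c_j=\eta g\,\phi(b_j),\qquad b_j'=b_j+\eta gA_j\phi'(b_j),$$

$$\Lambda=\frac{hg^2}{n}\sum_l\phi(b_l)\phi(b'_l),\qquad b_j^*=b'_j-\Lambda\phi(b_j),\qquad\theta_j^*=(\omega_j,b_j^*).\tag{6}$$

The quantities $g,c,b',\Lambda,b^*$ are functions of $(b,A,\bar b)$, and so are independent of $\omega$.

Let $p_1(u),\dots,p_R(u)$ be the patches in the window of an isolated object $u$, and write $\tilde p=(p,1)$. The number $\|p_\rho(u)\|^2$ counts the object pixels in the patch. It is at least $1$ and does not depend on $u$. For hidden parameters $\vartheta$, define

$$F(\vartheta;u)=\sum_jc_j\sum_\rho\phi(\langle\vartheta_j,\tilde p_\rho(u)\rangle),\qquad G_j(\vartheta;u)=\sum_\rho\phi'(\langle\vartheta_j,\tilde p_\rho(u)\rangle)\,\tilde p_\rho(u),$$

$$H^*(u,u')=\sum_jc_j^2\,\langle G_j(\theta^*;u),G_j(\theta^*;u')\rangle.$$

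Thus $F$ is the response of a pooled network to $u$, and $H^*$ is its tangent kernel. Call channel $j$ *unstable* if, for some $u$ and $\rho$,

$$|\langle\theta_j^*,\tilde p_\rho(u)\rangle|\le n^{-1/8}|b_j|\,\|\tilde p_\rho(u)\|.$$

**Lemma A.3.** *There are $h,C,\mu>0$ such that, for all large $n$, the following hold with probability at least $1-\delta/2$:*

1. *$1/C\le|g|\le C$ and $|\bar b|\le C$.*
2. *For all $j$: $|b_j|\ge n^{-2}$, $\|\theta_j\|\le\log n$, $|A_j|\le1$ and $|b'_j-b_j|\le|b_j|/2$.*
3. *For all $j$: $-C|b_j|\le b_j^*\le-|b_j|$.*
4. *$\mu n^{-1/2}I\preceq H^*\preceq Cn^{-1/2}I$.*
5. *$\sum_{j\text{ unstable}}c_j^2\le n^{-9/16}$.*
6. *There is $F_0$ with $|F_0|\le Cn^{1/4}$ and $|F(\theta^*;u)-F_0|\le1$ for all $u$.*

*Proof.* The variable $g$ has bounded second moment. It has bounded density because $\bar b$ is an independent Gaussian summand. So item 1 holds with probability at least $1-\delta/4$. On that event, we show that the other items fail with probability tending to zero.

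Item 2 follows from union bounds. For its last part, use

$$P(|b_j|<2C\eta|A_j|)=O(\eta n^{-1/2})=O(n^{-5/4}).$$

By the law of large numbers, we may also assume that $n^{-1}\sum_jb_j^4\le C$ and that at least $n/C$ channels have $b_j\in[1,2]$. Item 2 gives $\phi(b_l)/2\le\phi(b_l')\le3\phi(b_l)/2$. We can therefore fix $h$ so that $3\le\Lambda\le C$, which gives item 3.

For the remaining items, condition on $(b,A,\bar b)$. Let $\Sigma(\beta)$ be the matrix $\mathbb E_\omega\langle G(u),G(u')\rangle$ for a single channel with parameters $(\omega,\beta)$. It is continuous in $\beta$ by dominated convergence.

We claim that $\Sigma(\beta)$ is positive definite for $\beta\ne0$. Suppose that $\sum_ut_uG(u)=0$ for almost every $\omega$. The last coordinate reads

$$\sum_ut_u\sum_\rho\mathbf 1\{\langle\omega,p_\rho(u)\rangle>-\beta\}=0.$$

Since $\beta\ne0$, distinct nonzero patches define distinct hyperplanes. Crossing one hyperplane away from the others shows that the total coefficient of its patch vanishes. Since $2k+1\ge m$, some patch contains all of $u$, and this patch occurs only once in the double sum. Hence $t_u=0$, proving the claim.

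Channels with $b_j\in[1,2]$ have $b_j^*\in[-2C,-1]$. By compactness, the conditional mean of $H^*$ is at least $2\mu n^{-1/2}I$ for some $\mu>0$. Its entries have conditional variance at most $C\sum_jc_j^4=O(n^{-2})$. Also $\|H^*\|\le C\sum_jc_j^2=O(n^{-1/2})$. This proves item 4.

Each $\langle\theta_j^*,\tilde p_\rho(u)\rangle$ is conditionally Gaussian, with variance bounded below. So channel $j$ is unstable with probability at most $Cn^{-1/8}|b_j|$. The sum in item 5 has conditional mean $O(n^{-5/8})$, and Markov's inequality applies.

Finally, the law of $\langle\omega_j,p_\rho(u)\rangle$ does not depend on $u$. Neither does the conditional mean $F_0$ of $F(\theta^*;u)$. Since $b_j^*<0$, we have $|F_0|\le C\sum_j|c_j|=O(n^{1/4})$, and the conditional variance is at most $C\sum_jc_j^2=O(n^{-1/2})$. This proves item 6. ∎

**The sampling event.** Fix $K$ and a large $n$, and let $\iota>0$ be small. For $N$ large and then $d$ large, we have $1/N,1/d\le\iota$, and the following hold with probability at least $1-\delta/2$:

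- All $NM$ training windows are disjoint.
- The empirical law of the object tuples is within $\iota$ of $\pi$ in total variation.
- All initial readout weights satisfy $|a_{j\alpha}|\le\iota$.

We work on this event and that of Lemma A.3, so the rest of the argument is deterministic. The constant in $O_n(\cdot)$ may depend on $n$ and $K$, but not on $N,d,\iota$ or on the indices $i,j,\alpha$. The number of steps depends only on $n$ and $K$, so such errors stay of the same order over the whole run. We choose $\iota$ last.

Let $W_i$ be the union of the windows of image $i$, and let $p_{i\alpha}$ be its patch at $\alpha$. Put $r_i=f(x_i)-y_i$ and $\bar r=N^{-1}\sum_ir_i$. At any parameter value, $\partial\mathcal L/\partial\bar b=\bar r$ and

$$f(x_i)=\bar b+\sum_jA_j\phi(b_j)+\sum_j\sum_{\alpha\in W_i}a_{j\alpha}\big(\phi(z_{j\alpha}(x_i))-\phi(b_j)\big),\tag{7}$$

$$\frac{\partial\mathcal L}{\partial a_{j\alpha}}=\bar r\phi(b_j)+\frac1N\sum_{i:\,\alpha\in W_i}r_i\big(\phi(z_{j\alpha}(x_i))-\phi(b_j)\big),\tag{8}$$

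$$\nabla_{\theta_j}\mathcal L=\bar rA_j\phi'(b_j)\tilde0+\frac1N\sum_ir_i\sum_{\alpha\in W_i}a_{j\alpha}\big(\phi'(z_{j\alpha}(x_i))\tilde p_{i\alpha}-\phi'(b_j)\tilde0\big).\tag{9}$$

Here $\tilde0=(0,1)$. The sum in (8) has at most one term.

**The first step.** By (7), the residuals are $O_n(1)$ and $\bar r=-g+O_n(\iota)$. Hence

$$a^1_{j\alpha}=c_j+O_n(\iota),\qquad\theta_j^1=(\omega_j,b_j')+O_n(\iota),\qquad\bar b^1=\bar b+\eta g+O_n(\iota).$$

**The second step.** Now $A_j^1=d(c_j+O_n(\iota))$, and

$$r_i=d\Big(\sum_lc_l\phi(b'_l)+O_n(\iota)\Big).$$

By item 2 of Lemma A.3, $b_j^1$ has the sign of $b_j$. Therefore

$$\frac{\partial\mathcal L}{\partial b_j}=d^2\Big(\eta^2g^2\phi(b_j)\sum_l\phi(b_l)\phi(b'_l)+O_n(\iota)\Big),\tag{10}$$

while all other gradient coordinates are $O_n(d)$. Since $\eta_1d^2\eta^2=h/n$, we obtain

$$a^2_{j\alpha}=c_j+O_n(\iota),\qquad\theta^2=\theta^*+O_n(\iota),\qquad|\bar b^2|\le C.\tag{11}$$

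**The remaining steps.** Let $\nu\in\mathbb R^{\mathcal O}$ count the objects in a random image, and put $Q=\mathbb E\,\nu\nu^\top$. Define

$$e_t(u)=\bar b^t/M+F(\theta^t;u)-v(u),\qquad w_t=Q^{1/2}e_t,\qquad q=Q^{1/2}\mathbf 1/M.$$

The pooled network has residual $\nu^\top e_t$ and mean squared error $\|w_t\|^2$. Since $\mathbf 1^\top\nu=M$, the vector $q$ has unit norm and $\mathbb E\,\nu^\top e_t=q^\top w_t$.

The initial residual contains the large constant $MF_0$, which the output bias removes quickly. We subtract this transient and set

$$\zeta_t=w_t-MF_0(1-\eta)^{t-2}q.$$

By (11) and item 6, $\|\zeta_2\|\le C_1$ for a constant $C_1$. Let $\mu'$ be $\mu/2$ times the smallest nonzero eigenvalue of $Q$. We prove by induction that, for $2\le t\le T$,

$$\|\theta_j^t-\theta_j^*\|\le n^{-1/8}|b_j|,\qquad a_{j\alpha}^t=c_j+O_n(\iota),\tag{12}$$

$$\|\zeta_t\|\le C_1(1-\mu'n^{-5/4})^{t-2}+C_2n^{-1/4}.\tag{13}$$

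Both statements hold at $t=2$. Suppose they hold up to time $t$.

By (12) and item 3, every $b_j^t$ is negative. All terms containing $\phi(b_j^t)$ or $\phi'(b_j^t)$ in (7)–(9) thus vanish exactly. It follows that $r_i=\nu_i^\top e_t+O_n(\iota)$. Since $\nu$ has finite support,

$$|\nu_i^\top e_t|\le C\|w_t\|\le Cn^{1/4}.$$

By (8), each readout weight changes by $O_n(1/N)$, which gives the second part of (12) at time $t+1$. Replacing empirical averages by expectations in the other updates gives

$$\theta_j^{t+1}=\theta_j^t-\eta c_j\sum_u(Qe_t)(u)\,G_j(\theta^t;u)+O_n(\iota),\qquad\bar b^{t+1}=\bar b^t-\eta q^\top w_t+O_n(\iota).\tag{14}$$

Summing over the steps so far and using (13),

$$\|\theta_j^{t+1}-\theta_j^*\|\le C|c_j|\big(|F_0|+\eta T\big)+O_n(\iota)\le C(1+K)n^{-1/4}|b_j|+O_n(\iota).$$

Because $|b_j|\ge n^{-2}$, this gives the first part of (12) at time $t+1$ when $n$ is large and $\iota$ is small.

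Every secant slope of $\phi$ lies in $[0,1]$. We can therefore write

$$F(\theta^{t+1};u)-F(\theta^t;u)=\sum_jc_j\langle\bar G_j(u),\theta_j^{t+1}-\theta_j^t\rangle,\qquad\|\bar G_j(u)\|\le C.$$

If channel $j$ is not unstable, (12) shows that none of its pre-activations has changed sign. Then $\bar G_j(u)=G_j(\theta^t;u)=G_j(\theta^*;u)$. Substituting (14) and using item 5,

$$w_{t+1}=J_tw_t+O_n(\iota),\qquad J_t=I-\eta qq^\top-\eta Q^{1/2}H_tQ^{1/2},\qquad\|H_t-H^*\|\le Cn^{-9/16}.$$

On the range of $Q$, the symmetric matrix $\eta(qq^\top+Q^{1/2}H^*Q^{1/2})$ has eigenvalues in $[2\mu'n^{-5/4},1]$ by item 4. For large $n$, it follows that $J_t$ has norm at most $1-\mu'n^{-5/4}$ on that range. The vectors $\zeta_t$ lie in the range and satisfy

$$\zeta_{t+1}=J_t\zeta_t-\eta MF_0(1-\eta)^{t-2}Q^{1/2}H_tQ^{1/2}q+O_n(\iota).$$

The norms of the middle terms sum to at most $C|F_0|n^{-1/2}\le Cn^{-1/4}$. The error terms sum to at most $n^{-1/4}$ when $\iota$ is small. Unrolling the recursion proves (13) at time $t+1$, with $C_2$ independent of $K$. This completes the induction.

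**The test error.** If a test image has disjoint windows, then $f_T(x)-y=\nu^\top e_T+O_n(\iota)$. The other test images have probability $O(1/d)$. On them $f_T(x)=O_n(1)$, since the background is inactive. Thus $\mathcal E(f_T)=\|w_T\|^2+O_n(\iota)$, and by (13),

$$\|w_T\|\le C_1e^{-\mu'K}+C_2n^{-1/4}+Cn^{1/4}e^{-K\sqrt n}.$$

Choosing $K$, then $n_*$, then $\iota$ proves the theorem for the first schedule.

**Clipping.** Replace $\Lambda$ in (6) by $\eta B/\max_jb_j$. This tends to $5$ in probability, since $\max_jb_j/(\sigma_b\sqrt{2\log n})\to1$. The proof of Lemma A.3 used only that $\Lambda\in[3,C]$ is a function of $(b,A,\bar b)$, so the lemma still holds.

At $t=0$ we have $\|\nabla\mathcal L\|_\infty\le C\log n<B$, and the step is not clipped. At $t=1$, the coordinates (10) dominate and exceed $B$ for large $d$. The clipped step changes $b_j$ by $-\Lambda\phi(b_j)+O_n(\iota)$ and every other parameter by $O_n(\iota)$, which gives (11). For $t\ge2$, the induction gives $\|\nabla\mathcal L\|_\infty\le Cn^{1/4}<B$. No later step is clipped, and the proof is unchanged. ∎

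### A.5 Proof of Theorem 4.1

Call a pixel *unused* if no training object covers it. In an LCN or FCN, the first-layer weights split into vectors in $\mathbb R^{n^0}$, each of which multiplies exactly one pixel.

A vector attached to an unused pixel receives zero gradient and affects no training loss or other gradient. Given the training set, these vectors therefore remain independent isotropic Gaussians after training. They are also independent of all other parameters.

With probability at least $1-CN/d$, the test objects are disjoint and cover only unused pixels. Condition on such positions. The output depends on $(u_1,\dots,u_M)$ only through inner products of those Gaussian vectors with unit vectors, one inner product per Gaussian vector. The joint law of these products does not depend on the objects.

So $f(x)$ is conditionally independent of $y$, and the conditional error is at least $\operatorname{Var}y$. ∎

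### A.6 Proof of Theorem 4.2

Condition on the initial hidden parameters and the training object tuples, whose law does not depend on $d$. With probability $1-2^{-n}$, some $b_j$ is positive. Then initially $\Psi(0)\ne0$ and, almost surely, $s>0$.

Constants in this proof may depend on the conditioned values and on the quantities fixed in the theorem. They do not depend on $d$ or on the run. With conditional probability $1-o(1)$, all training windows are disjoint, all initial readout weights are at most $d^{-1/3}$ in absolute value, and $\mathcal L_0\le\log d$. We work on this event.

Let $P_t$ be the length of the parameter trajectory up to time $t$, and put $E_t=\sqrt{2\mathcal L_t}$. The readout gradient is

$$\nabla_a\mathcal L=\bar r\,\psi(0)+\frac1N\sum_ir_iV(x_i).$$

Restricting it to $U$ gives

$$\|\nabla_a\mathcal L\|\ge\sqrt{|U|}\,|\bar r|\,\|\Psi(0)\|.\tag{15}$$

The vectors $V(x_i)$ have disjoint supports in $U^c$. Each has norm at least $s$, because every image contains every object. On $U^c$, the term $\bar r\psi(0)$ has norm at most the right side of (15). The triangle inequality thus gives

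$$\|\nabla_a\mathcal L\|\ge\frac{sE}{2\sqrt N}.$$

By (5),

$$\chi\|\nabla_a\mathcal L_t\|(P_{t+1}-P_t)\le\mathcal L_t-\mathcal L_{t+1}\le E_t(E_t-E_{t+1}).\tag{16}$$

If $E_t=0$, the run has stopped. In all cases we conclude that

$$s_t(P_{t+1}-P_t)\le C(E_t-E_{t+1}).\tag{17}$$

Let $\hat\sigma$ be the empirical standard deviation of the labels. That of the residuals differs from it by at most $\max_i|f_t(x_i)-f_t(0)|$. Hence

$$\Big|\sqrt{E_t^2-\bar r_t^2}-\hat\sigma\Big|\le Cs_t\big(P_t+d^{-1/3}\big).\tag{18}$$

Both $s$ and $\|\Psi(0)\|$ are Lipschitz in the hidden parameters, uniformly in $d$. Choose a constant $p>0$ such that both keep at least half their initial value while $P_t\le p$. We now bound $P_t$ in three stages.

**Fitting the mean.** Let $t_1$ be the first time at which $|\bar r_t|\le d^{-1/4}$. By induction, (15) and (16) give $P_t\le Cd^{-1/4}\log d$ for all $t\le t_1$. If $t_1=\infty$, the trajectory is already bounded. Otherwise (18) gives $E_{t_1}\le\hat\sigma+o(1)$.

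**Leaving the initial neighborhood.** Let $t_2>t_1$ be the first time at which $P_t>p$. If $t_2=\infty$, the trajectory is again bounded. Otherwise, summing (17) gives

$$p-o(1)\le P_{t_2}-P_{t_1}\le C(E_{t_1}-E_{t_2}).$$

So $P_{t_2}\le C$, and $E_{t_2}\le\hat\sigma-p'$ for some constant $p'>0$.

**All later times.** For $t\ge t_2$, we have $E_t\le\hat\sigma-p'$. Then (18) implies $s_t(1+P_t)\ge1/C$. Inserting this into (17),

$$1+P_{t+1}\le(1+P_t)\big(1+C(E_t-E_{t+1})\big).$$

The product over $t\ge t_2$ of the last factor is at most $e^{CE_{t_2}}$. Hence $\sup_tP_t\le C$ in every case.

All blocks $a_\alpha$ with $\alpha\in U$ receive identical updates, so each moves by at most $C/\sqrt{|U|}$ in total. Also $s_t\le C$ for all $t$. Therefore $|f_t(x)-f_t(0)|\le Cd^{-1/3}$ for every fresh $x$ and every $t$.

Lemma A.1(1) gives $\inf_t\mathcal E(f_t)\ge\operatorname{Var}y-\varepsilon$ for large $d$. Dominated convergence removes the conditioning. ∎
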